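# Coverage for Every Subpopulation at the Cost of One Logarithm: Replay Audits for Multi-Turn LLM Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower predictive bound (LPB) states how many turns a conversation with a language model is likely to last before an event such as a jailbreak. Feldman and Romano calibrate LPBs from $N$ adaptively censored conversations, with a coverage gap of order $\sqrt{\bar\nu\log(1/\delta)/N}$, where $\bar\nu$ is a mean censoring weight. Their guarantee is an average over the calibration distribution of prompts. We extend it to every reweighting of that distribution at once, and hence to every measurable subpopulation. Our procedure uses $N$ conversations in expectation, some of which restart a prompt already seen. With probability $1-\delta$, its gap under each prompt distribution $Q$ is $O(\sqrt{\nu_Q\log(2/\delta)\log N/N})$, where $\nu_Q$ is the mean weight that would arise if $Q$ were known. The LPB is at least as large as every candidate that is valid conditionally on the prompt, and its quantile level may vary between prompts. No smoothness condition, class of shifts or bound on the weights is assumed. A matching lower bound over all adaptive procedures shows that the factor $\log N$ is necessary.

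## 1 Introduction

Many failures of language models appear only after a long exchange. A natural measure of safety is therefore the number of turns $T$ until the first unsafe response, given the initial prompt $X$ [1]. Observing $T$ is expensive, so an evaluator must abandon many conversations early and correct for having done so.

Feldman and Romano [2] do this with DAPRO, which decides at random after each turn whether to continue. Their main theorem shows that the resulting LPB covers $T$ with probability at least $1-\alpha$, minus a gap governed by a mean inverse-probability weight.

That probability averages over prompts. A bound with 90% coverage may fail on every conversation that starts from a particular tenth of them, and users who favor those prompts get no protection. Distribution shift and prompt-specific quantile levels are both listed as future directions in [2].

Existing distribution-free remedies fix a class of groups or shifts in advance [3, 4, 5]. With one outcome per prompt, some such restriction is unavoidable [6, 7, 8]. An LLM evaluator, however, can restart a conversation from the same prompt. We determine how much this has to cost.

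There are three difficulties. A violation may be large on a few prompts or slight on many, and these cases need different numbers of restarts. Censored outcomes are unbounded, with a variance that is unknown and depends on the prompt. Finally, protecting every prompt against a false alarm would cost a second logarithmic factor.

### 1.1 Our contribution

- **Coverage under all prompt shifts.** We prove a mean-weight coverage bound that holds simultaneously for all test distributions of prompts with a density relative to the calibration distribution (Theorem 1).
- **A prompt-specific level with an oracle guarantee.** On each of several user-chosen regions, the LPB dominates every candidate that is conditionally valid there.
- **Budget validity.** The procedure meets an expected budget (Theorem 2). When run after DAPRO, it also keeps the inequality of [2] unchanged (Corollary 1).
- **Optimality.** For a scalar level, as in [2], the number of conversations is optimal up to a constant, including the logarithm (Theorem 3).

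### 1.2 Problem setup

Calibration prompts are drawn i.i.d. from a distribution $P$ on $\mathcal X$. Given a prompt, the attacker, target and judge produce a conversation with event time $T$. We may start several conversations from one prompt using fresh randomness, and these are i.i.d. given the prompt. This is the only capability we use beyond those in [2].

The candidate bounds $\hat f_\tau(x)$ are nondecreasing and left-continuous in $\tau\in[0,\tau_{\rm prior}]$, with $\hat f_0=0$. This covers both continuous families and finite grids. We search below a ceiling $\bar\tau\le\tau_{\rm prior}$. The candidates, the ceiling and the acquisition policy may depend on earlier data, on which we condition throughout.

The conditional miscoverage of a candidate is
$$p_\tau(x)=\mathbb P\big(T<\hat f_\tau(x)\mid X=x\big).$$
We write $\mathbb P_Q$ for the law of a test conversation whose prompt is drawn from $Q$. In probabilities and expectations over a test conversation, the calibrated bound $\hat L$ is held fixed. As in [2], no interaction takes place at test time.

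## 2 Background

DAPRO continues a conversation with positive, history-dependent probabilities. It stops at the event or at the horizon $\hat f_{\tau_{\rm prior}}(X)$, and in either case sets the censoring time $C$ to that horizon. Let $\tilde T=\min(T,C)$, and let $1/w$ be the product of the continuation probabilities along the complete trajectory.

We call one such censored conversation a *run*. A run reveals the function
$$V(\tau)=w\,\mathbb I\{\tilde T<\hat f_\tau(X)\le C\}.$$
Given the complete trajectory, this function equals $w\,\mathbb I\{T<\hat f_\tau(X)\}$ with probability $1/w$ and is zero otherwise [2, Proposition 2 and its proof]. Thus $V$ is a nonnegative, nondecreasing, left-continuous step function, and
$$\mathbb E[V(\tau)\mid X=x]=p_\tau(x),\qquad \mathbb E[V(\tau)^2\mid X=x]=\nu_\tau(x):=\mathbb E\big[w\,\mathbb I\{T<\hat f_\tau(x)\}\mid X=x\big].\tag{1}$$

DAPRO averages $V$ over $n$ prompts and selects the largest level at which the average is at most $\alpha$. Suppose $\mathbb E\,\nu_{\tau_{\rm prior}}(X)\le\bar\nu$. Theorem 1 of [2] states that, with probability at least $1-\delta$,
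$$\mathbb P_P\big(T\ge\hat L(X)\big)\ge1-\alpha-\frac{\log(1/\delta)}{3n}-\sqrt{\frac{\log^2(1/\delta)}{9n^2}+\frac{2(\bar\nu-\alpha^2)\log(1/\delta)}{n}}.\tag{2}$$

The argument of [6, 7, 8] explains why these data cannot give much more. Take a large finite $\mathcal X$ and $T\in\{1,2\}$. In one scenario, every prompt has $\mathbb P(T=1\mid x)=\alpha$. In another, each prompt is independently marked with probability $\alpha$, and $T=1$ exactly on the marked prompts. If no prompt is run twice, the observations have the same law in both scenarios. Yet the bound $\hat L\equiv2$ is conditionally valid in the first, and has zero coverage on the marked prompts in the second.

Further related work is discussed in Appendix A.

## 3 Proposed Method

The inputs are $\alpha,\delta\in(0,1)$, an allowance of $N$ runs, a tolerance $\gamma\in(0,1]$, and measurable regions $G_1,\dots,G_d$ that cover $\mathcal X$ and may overlap. Each region receives a level $\hat\tau_a$, and we return
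$$\hat L(x)=\hat f_{\hat\tau(x)}(x),\qquad \hat\tau(x)=\max_{a:\,x\in G_a}\hat\tau_a .$$
The choice $d=1$ gives a scalar level. The regions only make the LPB more flexible: they do not restrict the subpopulations that are covered.

Set
$$h=\lceil6\log(2d/\delta)\rceil,\qquad s=2dh,\qquad \ell=\log(64d/\gamma),\qquad C_1=4\cdot48^2 .$$

### 3.1 Auditing one prompt

An *audit of size $k$* at a prompt $x$ uses independent blocks of $k$ runs from $x$. A block *votes against* $\tau$ if
$$V_1(\tau)+\dots+V_k(\tau)\ge(k+1)\alpha .$$

Let $R$ be the least nonnegative integer with $32\cdot8^R\ge\ell$. The audit has rounds $r=0,\dots,R$. Round $r$ uses $M_r=48^2\,8^r$ new blocks. It *objects* to $\tau$ if the fraction of these blocks voting against $\tau$ is at least
$$c_r=\frac34+\frac{2^{-r}}{12}.$$
The audit *rejects* $\tau$ if every round objects. Using longer rounds with gradually relaxed thresholds is an idea from the biased-coin search of Grossman and Moshkovitz [9].

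Rejection is nondecreasing and left-continuous in $\tau$, and level $0$ is never rejected. There is therefore a largest unrejected level $U\in[0,\bar\tau]$, and $\tau$ is rejected exactly when $U<\tau$.

### 3.2 Allocating the audits

Let $K\in\{1,2,4,\dots\}$ be the largest power of two with $6C_1s\ell K\le N$. If there is none, return $\hat f_{\bar\tau}$. Otherwise put
$$J=\min\{\log_2K,\ \lceil\log_2(2/\gamma)\rceil\},\qquad k_j=K2^{-j}.$$

Each region keeps a list, which initially holds $h$ copies of $\bar\tau$. Its current level $\hat\tau_a$ is the $h$-th smallest entry. For each stage $j=0,\dots,J$, repeat the following $s2^j$ times:

1. Draw a new prompt $x\sim P$ and compute its current level $\hat\tau(x)$.
2. Carry out an audit of size $k_j$ round by round. Abandon it as soon as a round does not object to $\hat\tau(x)$.
3. If all rounds object, compute $U$ and add it to the list of every region containing $x$.

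Early stages examine a few prompts closely, and late stages examine many prompts briefly.

### 3.3 Theoretical guarantees

For $Q$ with density $g=dQ/dP$, define
$$\nu_Q=\mathbb E_P\big[g(X)^2\,w\,\mathbb I\{T<\hat L(X)\}\big].$$

**Theorem 1 (Coverage under every prompt shift).** *There is an absolute constant $C_0$ such that, with*
$$\varepsilon=\frac{C_0\,d\,\log(2d/\delta)\,\log(2d/\gamma)}{N},$$
*the following hold together with probability at least $1-\delta$.*

*(i) There is a set $A\subseteq\mathcal X$ with $P(A)\le\gamma$ such that*
$$\mathbb P_Q\big(T\ge\hat L(X)\big)\ \ge\ 1-\alpha-Q(A)-\sqrt{\varepsilon\,\nu_Q}\qquad\text{for all }Q\ll P.\tag{3}$$
*If $\gamma\le\log(2/\delta)/N$, then $A$ can be taken to be empty.*

*(ii) For every region $G_a$ and every $\tau\le\bar\tau$ with $P\big(X\in G_a,\ p_\tau(X)>\alpha\big)\le\gamma/(64d)$, we have $\hat L\ge\hat f_\tau$ on $G_a$.*

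The proof is in Appendix B.1. To compare with (2), take $d=1$ and $\gamma=1/N$.

- **All subpopulations.** Let $Q=P(\cdot\mid G)$. Simultaneously for all measurable $G$ with $P(G)>0$,
$$\mathbb P\big(T\ge\hat L(X)\mid X\in G\big)\ge1-\alpha-\sqrt{\frac{C_0\,\mathbb E[w\,\mathbb I\{T<\hat L(X)\}\mid X\in G]\,\log(2/\delta)\log(2N)}{N\,P(G)}} .$$
Apart from the constant and $\log(2N)$, this has the form of (2) applied to the share of the sample that falls in $G$. The set $G$ may be chosen after calibration.
- **Unknown shifts.** If $g$ were known, one would average $g(X)V$, whose second moment at $\hat L$ is $\nu_Q$. The theorem attains this variance term without knowing $g$.
- **No assumption on the weights.** No bound $\bar\nu$ is required. Moreover, $\nu_Q$ counts only errors of the returned LPB, whereas $\bar\nu$ counts errors at the prior level.
- **The LPB is not trivial.** If the family contains a conditionally valid quantile, then by (ii) the LPB is at least that quantile.

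Larger values of $\gamma$ let the procedure ignore a small set of badly predicted prompts. For constant $\gamma$, the factor $\log N$ disappears.

DAPRO's budget calibration caps the conditional expected cost of each trajectory at a value $C_{\max}$. By default this is at most twice the per-sample budget [2].

**Theorem 2 (Budget validity).** *The procedure uses at most $N$ prompts and, in expectation, at most $N$ runs. Under a policy with cap $C_{\max}$, it uses at most $C_{\max}N$ interactions in expectation.*

The proof is in Appendix B.2. At $Q=P$, the bound (3) has a worse constant than (2) and an extra logarithm. Running the two methods in sequence gives both guarantees.

**Corollary 1.** *Fix $\rho\in(0,1)$ and a budget $B$. Run DAPRO, including its budget calibration, with budget $(1-\rho)B$. Take its calibrated level as $\bar\tau$, and audit with $N=\rho B/C_{\max}$. The expected cost is at most $B$. Under the assumptions of (2), with probability at least $1-2\delta$ the output satisfies (2), (i) and (ii).*

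*Proof.* The output never exceeds DAPRO's LPB, so it inherits (2). Apply Theorems 1 and 2 conditionally on DAPRO's data, and use the budget guarantee [2, Theorem 2]. ∎

Our last result shows that the logarithm cannot be avoided, even without censoring.

**Theorem 3 (Lower bound).** *Let $\alpha\le1/2$, $\delta\le1/16$, $\gamma\ge0$ and $\varepsilon>0$. There are a finite prompt space with uniform $P$ and a candidate family for which the following holds with $w\equiv1$. Consider any procedure that adaptively chooses which prompts to run and uses at most $N$ runs in expectation. Suppose that, for every law of the conversations,*

- *with probability at least $1-\delta$, its output satisfies (3) for some $A$ with $P(A)\le\gamma$; and*
- *if $p_{\bar\tau}(x)\le\alpha$ for all $x$, it returns $\hat f_{\bar\tau}$ with probability at least $1-\delta$.*

*Then*
$$N\ \ge\ \frac{\log(1/\delta)}{2400\,\varepsilon}\left\lfloor\log_{64}\frac1{\max\{4\gamma,\ 96\varepsilon/\alpha\}}\right\rfloor .$$

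The proof is in Appendix B.3. For $d=1$, fixed $\alpha$, and small $\gamma$ and $\varepsilon$, the number of runs needed to meet these two requirements is therefore
$$\Theta\!\left(\frac{\log(1/\delta)}{\varepsilon}\,\log\frac1{\max\{\gamma,\varepsilon\}}\right).$$
When $\gamma<\varepsilon$, the upper bound follows by running our procedure with tolerance $\log(2/\delta)/N$, for which $A$ is empty.

## 4 Discussion and impact statement

Restarting prompts turns the mean-weight guarantee of [2] into one that holds for every subpopulation. The necessary and sufficient overhead is one logarithmic factor in the number of conversations.

The result has several limits. It concerns rates: our constants are far too large for the sample sizes used in [2], and we report no experiments. We have not shown that the dependence on $d$ is optimal. The audited LPB can be much smaller than DAPRO's, although by (ii) the level is lowered only on regions where DAPRO's level is not conditionally valid.

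The shifts we cover change the distribution of prompts and leave the conversation given the prompt unchanged. If the attacker is drawn from a pool and its identity is included in $X$, this covers changes in the mix of attackers. It does not cover a new attacker or an updated target.

An audit also identifies prompts on which the model fails unusually early. These are useful for repair, but they could help an adversary and should be handled accordingly.

## A Additional related work

Weighted calibration of LPBs goes back to conformalized survival analysis [10]. It was applied to LLMs in [1, 2] and studied online in [11]. We take the acquisition policy and the identities (1) from [2].

A known covariate shift can be handled by weighting [12], with training-conditional bounds in [13]. Robust validation [14] protects against a prescribed divergence ball by raising the nominal level, even when the model is already conditionally valid. Quantile regression covers a prescribed class of groups or shifts [3, 4], and the training-conditional gap in [5] grows with the dimension of that class.

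The closest use of repeated outcomes is by Lee, Barber and Willett [15]. They bound the second moment of the conditional miscoverage by $\alpha^2$, on average over the calibration data. By Cauchy–Schwarz, this gives miscoverage at most $\alpha/\sqrt{P(G)}$ on a group $G$, a bound that does not approach $\alpha$ as the sample grows. Replicates also appear in work on worst-case subpopulation risk [16].

Spending equal effort at each scale is Levin's work-investment strategy; see [17]. Our search problem is related to finding a biased coin when both the fraction of such coins and their bias are unknown, which [18] solves up to logarithmic factors. The round structure adapts [9], and Feige's inequality [19, 20, 21] lets it handle unbounded weights. To our knowledge, the simultaneous mean-weight bound (3) and the matching lower bound are new.

## B Theory

### B.1 Coverage guarantee

Define the standardized excess miscoverage
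$$D_\tau(x)=\frac{(p_\tau(x)-\alpha)_+^2}{\nu_\tau(x)},$$
taken to be zero if $p_\tau(x)\le\alpha$ or $\nu_\tau(x)=\infty$. By (1), $\nu_\tau\ge p_\tau^2$, so $D_\tau\le1$.

We use the following inequality: *if $Y_1,\dots,Y_k$ are independent and nonnegative with mean one, then $\mathbb P(\sum_iY_i<k+1)\ge1/e$* [20, 21]. Feige [19] proved it with $1/13$ in place of $1/e$, which would also suffice after changing our numerical constants.

**Proposition 1 (A single audit).** *Let $\pi=\pi_k(x,\tau)$ be the probability that an audit of size $k$ at $x$ rejects $\tau$.*

*(a) If $p_\tau(x)\le\alpha$, then $\pi\le e^{-\ell}$.*

*(b) If $kD_\tau(x)\ge48$, then $\pi\ge1/2$.*

*(c) If the audit is abandoned at the first round that does not object to $\tau$, its expected number of runs is at most $C_1k(1+\ell\pi)$.*

*Proof.* Write $p,\nu,D$ for the values at $(x,\tau)$, and let $q$ be the probability that a block votes against $\tau$. Put $\eta_r=2^{-r}/48$, so that $c_r-c_{r+1}=2\eta_r$. By Hoeffding's inequality, the vote fraction in round $r$ deviates from $q$ by at least $\eta_r$ in a given direction with probability at most
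$$e_r=\exp(-2M_r\eta_r^2)=\exp(-2^{r+1}).$$
These numbers satisfy $\sum_{r\ge0}e_r<1/2$ and $\sum_{r\ge0}8^{r+1}e_r<3$.

(a) If $p=0$, then $q=0$. Otherwise, Feige's inequality applied to $V_i(\tau)/p$ gives $q\le1-1/e<2/3$. In both cases $c_R-q\ge1/12$. The last round therefore objects with probability at most
$$\exp(-2M_R/144)=\exp(-32\cdot8^R)\le e^{-\ell}.$$

(b) Let $\mu=p-\alpha>0$. Since $\sqrt\nu\ge p>\alpha$, we have $k\mu=\sqrt k\,\sqrt{kD\nu}\ge2\alpha$. A block that does not vote against $\tau$ thus satisfies
$$\sum_iV_i(\tau)-kp<\alpha-k\mu\le-k\mu/2 .$$
Chebyshev's inequality gives $1-q\le4\nu/(k\mu^2)\le1/12$. Hence $q\ge c_r+\eta_r$ for all $r$, and $\pi\ge1-\sum_re_r\ge1/2$.

(c) For $r<R$, let $u_r$ be the probability that rounds $0,\dots,r$ all object. If $q\le c_r-\eta_r$, then $u_r\le e_r$.

Otherwise, $q>c_{r+1}+\eta_r\ge c_{r'}+\eta_{r'}$ for every $r'>r$. All later rounds then object with probability at least $1/2$, independently of the earlier rounds, so $u_r\le2\pi$.

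In either case $u_r\le e_r+2\pi$, and the expected number of blocks is
$$M_0+\sum_{r<R}M_{r+1}u_r\le M_0\Big(4+2\pi\sum_{r<R}8^{r+1}\Big).$$
The last sum is empty if $R=0$. If $R\ge1$, minimality of $R$ gives $8^R<\ell/4$, so $2\sum_{r<R}8^{r+1}\le\frac{16}{7}8^R\le\ell$. Each block has $k$ runs, which proves the claim. ∎

*Proof of Theorem 1.* Since $h\le8\log(2d/\delta)$ and $\ell\le6\log(2d/\gamma)$, we can choose the absolute constant $C_0$ so that
$$\varepsilon\ge2880\,C_1s\ell/N .$$
Write $D(x)=D_{\hat\tau(x)}(x)$. We will find a set $A$ as in (i) such that
$$\mathbb E_P\big[D(X)\,\mathbb I\{X\notin A\}\big]\le\varepsilon .\tag{4}$$

If no $K$ exists, then $\varepsilon>1$, so (4) holds with $A=\emptyset$. Part (ii) is then immediate, and Step 4 below gives (i). We therefore assume that $K$ exists. Its maximality gives $240/K\le\varepsilon$.

**Step 1: Completing the abandoned audits.** For the analysis, generate all rounds of every audit. This gives independent pairs $(X_i,U_i)$, identically distributed within each stage.

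An abandoned audit has $U_i\ge\hat\tau_a$ for every region containing $X_i$, where $\hat\tau_a$ is the level at that time. Adding $U_i$ to those lists would leave their $h$ smallest values unchanged. By induction, the levels are at all times the same as if every $U_i$ had been recorded.

Let $S_a(\tau)=\#\{i:X_i\in G_a,\ U_i<\tau\}$. The final levels then satisfy, for $\tau\le\bar\tau$,
$$\hat\tau_a\ge\tau\iff S_a(\tau)<h.\tag{5}$$
Each $S_a(\tau)$ is a sum of independent indicators. Its mean is the nondecreasing function
$$\lambda_a(\tau)=s\sum_{j=0}^J2^j\,\mathbb E_P\big[\mathbb I\{X\in G_a\}\,\pi_{k_j}(X,\tau)\big].$$

**Step 2: A new audit rarely rejects the final level.** If $\lambda_a(\tau)>2h$, then (5) and Chernoff's bound give
$$\mathbb P(\hat\tau_a\ge\tau)\le e^{-\lambda_a(\tau)/8}\le e^{-h/4}.$$
The set of such $\tau$ is either empty or an increasing union of countably many intervals $[\tau_n,\bar\tau]$. Continuity of probability therefore gives
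$$\mathbb P\big(\lambda_a(\hat\tau_a)>2h\big)\le e^{-h/4}\le\frac{\delta}{2d}.$$

So with probability at least $1-\delta/2$, we have $\sum_a\lambda_a(\hat\tau_a)\le2dh=s$. At each prompt, $\hat\tau(x)$ equals the level of some region containing $x$. On this event, it follows that
$$\sum_{j=0}^J2^j\,\mathbb E_P\big[\pi_{k_j}(X,\hat\tau(X))\big]\le1 .$$
Proposition 1(b) then yields
$$\sum_{j=0}^J2^j\,P\big(k_jD(X)\ge48\big)\le2.\tag{6}$$

**Step 3: Summing over scales.** Let $A=\{x:k_JD(x)\ge48\}$.

If $J=\log_2K$, then $k_J=1$, and $A$ is empty because $D\le1$. This is the case whenever $\gamma\le\log(2/\delta)/N$, since then $K\le N/\log(2/\delta)\le1/\gamma$. Otherwise $2^J\ge2/\gamma$, and (6) gives $P(A)\le\gamma$.

Now take $x\notin A$ with $KD(x)\ge48$, and let $j$ be the largest index with $k_jD(x)\ge48$. Then $j<J$ and $k_{j+1}D(x)<48$, so $KD(x)<96\cdot2^j$. Consequently, for every $x$,
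$$KD(x)\,\mathbb I\{x\notin A\}\le48+96\sum_{j=0}^J2^j\,\mathbb I\{k_jD(x)\ge48\}.$$
By (6), the right side has expectation at most $240$. This proves (4).

**Step 4: From (4) to all shifts.** Let $Q$ have density $g$. We may assume $\nu_Q<\infty$, so that $\nu_{\hat\tau(X)}(X)$ is finite $Q$-almost surely. Then
$$
\begin{aligned}
\mathbb P_Q\big(T<\hat L(X)\big)
&\le\alpha+Q(A)+\mathbb E_P\Big[g(X)\sqrt{\nu_{\hat\tau(X)}(X)\,D(X)}\;\mathbb I\{X\notin A\}\Big]\\
&\le\alpha+Q(A)+\sqrt{\nu_Q\,\varepsilon},
\end{aligned}
$$
by Cauchy–Schwarz. The event (4) does not involve $Q$, so this holds for all $Q$ at once.

**Step 5: The oracle guarantee.** Fix $a$ and a level $\tau$ that satisfies the condition in (ii). By Proposition 1(a), each audit contributes to $S_a(\tau)$ with probability at most
$$\frac{\gamma}{64d}+e^{-\ell}=\frac{\gamma}{32d}.$$
Since $2^J\le4/\gamma$, there are fewer than $2s2^J\le16dh/\gamma$ audits. Hence $\lambda_a(\tau)\le h/2$. By (5) and Markov's inequality,
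$$\mathbb P(\hat\tau_a<\tau)\le2^{-h}\,\mathbb E\,2^{S_a(\tau)}\le2^{-h}e^{h/2}\le e^{-h/6}\le\frac{\delta}{2d}.$$

The levels satisfying the condition form an interval starting at $0$. By continuity of probability, the same bound applies to the event that $\hat\tau_a$ falls below any of them. A union bound over regions proves (ii) with probability at least $1-\delta/2$. Combining this with the event of Step 2 completes the proof. ∎

### B.2 Budget validity

*Proof of Theorem 2.* We use the completed audits of Step 1. Suppose the $i$-th audit of stage $j$ rejects its current level. Then, in some region containing its prompt, fewer than $h$ of the earlier audits of that stage have a value of $U$ at most its own.

Among any $i$ audits, at most $h$ per region can stand in this relation to the other $i-1$. The audits of a stage are exchangeable, so the rejection has probability at most $dh/i\le s/i$. The expected number of rejections in stage $j$ is therefore at most
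$$\sum_{i=1}^{s2^j}\min\{1,s/i\}\le s(1+j).$$

Given the past and the new prompt, the level being tested is fixed and the runs are fresh. Proposition 1(c) then bounds the expected total number of runs by
$$C_1\sum_{j=0}^JK2^{-j}\big(s2^j+\ell s(1+j)\big)\le C_1sK\,(J+1+4\ell)\le6C_1s\ell K\le N .$$
Here we used $\sum_{j\ge0}2^{-j}(1+j)=4$ and $J+1\le\log_2(8/\gamma)\le2\ell$.

The number of prompts is less than $2s2^J\le2sK\le N$. Finally, the decision to start a run is made before its randomness is drawn, so each run has conditional expected cost at most $C_{\max}$. Summing over runs gives the bound on interactions. ∎

### B.3 The lower bound

We construct alternatives at many scales and show that a single run is substantially informative about at most two of them. The following lemma supplies this count.

**Lemma 1.** *Let $\alpha\le1/2$ and let $n_0,n_1\ge0$ be integers. Put*
$$\Lambda(z)=\Big(1+\frac z\alpha\Big)^{n_1}\Big(1-\frac z{1-\alpha}\Big)^{n_0}.$$
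*Let $z_1<z_2<\cdots$ be a finite sequence in $(0,\alpha/4]$ with consecutive ratios at least $8$. Then $\Lambda(z_j)\in[8/5,4]$ for at most two indices $j$.*

*Proof.* The case $n_0=n_1=0$ is clear. Otherwise let $\psi=\log\Lambda$ and $I=n_1/\alpha^2+n_0/(1-\alpha)^2$. On $[0,\alpha/4]$,
$$-\psi''(z)=\frac{n_1}{(\alpha+z)^2}+\frac{n_0}{(1-\alpha-z)^2}\in\Big[\frac{16}{25}I,\ \frac{16}{9}I\Big].$$
With $u=\psi'(0)$ and $v=8I/25$, Taylor's theorem gives
$$uz-3vz^2\le\psi(z)\le uz-vz^2 .$$

Let $c=\log(8/5)$, and note that $\log4<3c$. Suppose $\psi\in[c,3c]$ at three points $z<z'<z''$ of the sequence. Then $uz\ge c$, so $u>0$ and $uz'\ge8c$. Hence $\psi(z')\le\frac38uz'$, which forces $vz'\ge5u/24$. It follows that $vz''>u$ and so $\psi(z'')<0$, a contradiction. ∎

*Proof of Theorem 3.* In this proof, $J$ denotes the floor in the statement. We may assume $J\ge1$.

**Step 1: The alternatives.** Let $T\in\{1,2\}$, and let a conversation reveal nothing except $T$. Take $\hat f_\tau=2\tau/\bar\tau$. A run at $x$ is then a coin flip with bias $p(x)=\mathbb P(T=1\mid x)$, which is also the miscoverage of the top candidate $\hat f_{\bar\tau}\equiv2$.

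For $j=1,\dots,J$, put
$$m_j=64^{-j},\qquad z_j=\sqrt{6\alpha\varepsilon/m_j}.$$
The definition of $J$ gives $m_j\ge4\gamma$ and $z_j\le\alpha/4$. Also $z_{j+1}=8z_j$.

Under $\mathbb P_0$, let $p\equiv\alpha$. Under $\mathbb P_j$, mark each prompt independently with probability $m_j$, and set $p=\alpha+z_j$ on marked prompts and $p=\alpha$ elsewhere. Choose $\mathcal X$ so large that, under each $\mathbb P_j$, the marked fraction is at least $m_j/2$ with probability at least $1-\delta$.

**Step 2: Each alternative must be detected.** Suppose the marked fraction is at least $m_j/2$ and the output is $\hat L\equiv2$. For any $A$ with $P(A)\le\gamma$, the marked prompts outside $A$ have mass at least $m_j/4$. Let $Q$ be uniform on them. Then $Q(A)=0$, the miscoverage is $\alpha+z_j$, and
$$\varepsilon\nu_Q\le\frac{4\varepsilon(\alpha+z_j)}{m_j}\le\frac{5\alpha\varepsilon}{m_j}<z_j^2 .$$
So (3) fails. Therefore $\mathbb P_j(\hat L\equiv2)\le2\delta$, whereas $\mathbb P_0(\hat L\equiv2)\ge15/16$.

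Truncate the procedure after a large fixed number of runs, chosen so that under $\mathbb P_0$ it has stopped and returned $\hat L\equiv2$ with probability at least $7/8$. Let $\mathrm{KL}_j$ be the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ of the truncated transcript. By data processing and $\log2\le\frac14\log(1/\delta)$,
$$\mathrm{KL}_j\ge\frac78\log\frac1{2\delta}-\log2\ge\frac13\log\frac1\delta.\tag{7}$$

**Step 3: Decomposing the divergence.** Let $\Lambda_{x,j}$ be $\Lambda(z_j)$ from Lemma 1, where $n_1$ and $n_0$ count the runs at $x$ with $T=1$ and $T=2$. Under $\mathbb P_0$, this is a martingale started at one. The likelihood ratio of the transcript is $\prod_x(1-m_j+m_j\Lambda_{x,j})$. The horizon is bounded, so $\mathbb E_0\Lambda_{x,j}=1$ at the end, and
$$\mathrm{KL}_j=\mathbb E_0\sum_xF_j(\Lambda_{x,j}),\qquad F_j(y)=m_j(y-1)-\log\big(1+m_j(y-1)\big).$$

Define the convex function
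$$H(y)=\begin{cases}0,&y\le2,\\ (y-2)^2/2,&2\le y\le3,\\ y-5/2,&y\ge3.\end{cases}$$
For $0<y\le3$, we have $F_j(y)\le m_j^2(y-1)^2\le6m_j^2(y-1-\log y)$. For $y\ge3$, we have $F_j(y)\le m_j(y-1)\le4m_jH(y)$. Both upper bounds are nonnegative on $(0,\infty)$, so
$$\mathrm{KL}_j\le6m_j^2\,\mathbb E_0\sum_x(-\log\Lambda_{x,j})+4m_j\,\mathbb E_0\sum_xH(\Lambda_{x,j}).\tag{8}$$

**Step 4: Summing over the alternatives.** In conditional expectation, each run increases $\sum_x(-\log\Lambda_{x,j})$ by the Bernoulli divergence
$$\mathrm{kl}(\alpha,\alpha+z_j)\le\frac{z_j^2}{(\alpha+z_j)(1-\alpha-z_j)}\le\frac{8z_j^2}{3\alpha}.$$
Since $m_jz_j^2=6\alpha\varepsilon$, the first terms in (8) sum to at most $96\,\varepsilon N\sum_jm_j\le2\varepsilon N$.

For the second terms, note that a run at $x$ multiplies $\Lambda_{x,j}$ by a factor in $[3/4,5/4]$. This factor has mean one and variance $z_j^2/(\alpha(1-\alpha))\le2z_j^2/\alpha$. The function $H$ has second derivative one on $(2,3)$ and is affine on either side. The conditional expected increase of $H(\Lambda_{x,j})$ is therefore at most
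$$\frac{16z_j^2}{\alpha}\;\mathbb I\{8/5\le\Lambda_{x,j}\le4\}.$$
By Lemma 1, at each run this indicator is nonzero for at most two values of $j$. Each such value contributes at most $4m_j\cdot16z_j^2/\alpha=384\varepsilon$. So the second terms in (8) sum to at most $768\,\varepsilon N$.

Combining these bounds with (7) gives
$$\frac J3\log\frac1\delta\le\sum_{j=1}^J\mathrm{KL}_j\le770\,\varepsilon N,$$
which proves the theorem. ∎
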